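\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\textsf{Reg}}
\newcommand{\Dis}{\textsf{Dis}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{Distributed Online Optimization with Byzantine Agents:\\ The Limits of Agreement under Uniformly Weighted Network Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

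\begin{document}
\maketitle

\begin{abstract}
We consider $N$ agents that perform online convex optimization over a compact convex set of diameter $D$, for a known horizon $T$. Their costs are Lipschitz but otherwise unrelated, and each regular agent has at most $F$ Byzantine neighbours. Earlier work obtains sublinear regret by giving the regular agents time-varying weights that the adversaries influence. We keep the weights uniform and ask how much agreement must be given up. On every undirected graph, a deterministic local algorithm attains network regret $\mathcal O(\sqrt T)$, and $\mathcal O(\ln T)$ for strongly convex costs. Its disagreement, the total distance between regular neighbours per agent and per step, is at most $FD+o(1)$. For convex costs, $FD$ is asymptotically optimal among all algorithms with sublinear regret, on complete graphs with $F\ll N$ and on every $\Delta$-regular graph with $\ln\Delta\ll F\ll\Delta$. For scalar convex costs on a complete graph with $N>3F$, we find the exact trade-off between regret and disagreement. Finally, suppose that all but $k$ regular agents must play the same point at every step, with at most $F$ adversaries in total, Byzantine broadcast and a common coin. For scalar $L$-Lipschitz, $\rho$-strongly convex costs with $\rho D\le L$, the optimal expected network regret is $\Theta(T)$ if $k<F$, $\Theta(\sqrt T)$ if $k=F$, and $\Theta(\ln T)$ if $k>F$.
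\end{abstract}

\section{INTRODUCTION}

A distributed optimization algorithm has two tasks. It should make the sum of the local costs small, and it should make the agents agree. With Byzantine agents these tasks conflict. Su and Vaidya~\cite{SV15} showed that the regular agents cannot in general agree on a minimizer of their average cost. Exact solutions require redundancy among the costs~\cite{GV20}. The usual response is to insist on agreement and weaken the objective, for instance to an unknown convex combination of the regular costs~\cite{SV15,SG19}.

Sahoo, Gokhale and Kalaimani~\cite{SGK22} brought this approach to online optimization. For scalar strongly convex costs on $(2F+1)$-robust graphs, they proved $\mathcal O((\ln T)^2)$ bounds on a weighted agent's regret and a weighted network regret. The weights change at every step and depend on the attack. They asked for an algorithm with time-invariant weights, and for a treatment of costs that are not strongly convex. With uniform weights, online gradient descent with a broad class of robust aggregation rules has linear regret, while sublinear stochastic regret is possible for identically distributed costs~\cite{DWLT23}. The unweighted regret has also been treated when links, rather than agents, are attacked~\cite{LTM25}.

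We keep the uniform objective and weaken agreement instead. The network regret of~\cite{SGK22} suits this purpose, because it charges each agent at its own decision. By itself it is easy to make small: the agents can simply ignore each other. The question is therefore \emph{how closely the regular agents can agree while their uniformly weighted network regret stays sublinear}. We study it for Lipschitz convex costs on a compact convex set of diameter $D$, with a known horizon. Our contributions are the following.
\begin{itemize}
\item We give a deterministic algorithm for any undirected graph, any dimension and $F$-local adversaries. Each message is one point and one scalar. The regret bound is that of a single agent running gradient descent, plus a constant, and the time-averaged disagreement is at most $FD+o(1)$ (Theorem~\ref{thm:local}). Given a bound on the degree, neither estimate depends on the size of the network.
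\item For convex costs, we show that $FD$ is asymptotically the least disagreement compatible with sublinear regret, on complete graphs with $F\ll N$ and on all $\Delta$-regular graphs with $\ln\Delta\ll F\ll\Delta$ (Theorem~\ref{thm:lower}).
\item For scalar convex costs on a complete graph with $N>3F$, we determine all achievable pairs of regret per step and disagreement. Their boundary is a straight line (Theorem~\ref{thm:frontier}).
\item We consider exact agreement among all but $k$ regular agents, with at most $F$ adversaries in total, Byzantine broadcast and a common coin. Sublinear regret needs $k\ge F$, and logarithmic regret for strongly convex costs needs $k\ge F+1$. Both conditions are necessary already for scalar costs with $\rho D\le L$, and are sufficient in every dimension (Theorem~\ref{thm:dissent}).
\end{itemize}
The first result addresses both questions of~\cite{SGK22} for the network regret on a compact domain, at the price of the stated disagreement. We claim no sublinear bound for the agent's regret. With uniform weights none exists, as we note after Theorem~\ref{thm:lower}.

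Our local algorithm is closest to the total-variation methods of Ben-Ameur, Bianchi and Jakubowicz~\cite{BBJ16} and of Peng, Li and Ling~\cite{PLL21}. They use a fixed penalty, and the error bound of~\cite{PLL21} does not vanish under attack. We let each agent adapt its own penalty and use the smaller penalty on each edge. The adaptation draws on multiplier updates for long-term constraints~\cite{MJY12} and on coin betting~\cite{OP16}. Our second algorithm builds on sleeping experts~\cite{FSSW97,BM07}. Agreement with a few exceptions was introduced for sparse networks in~\cite{DPPU88}, and proximity constraints replace consensus in the fault-free work~\cite{KSR17}. That distinct local models can help against Byzantine agents is known from personalized federated learning~\cite{LHBS21,AEGGP24,TAPG26}. Those papers treat fixed objectives. To our knowledge, the least disagreement needed for sublinear regret has not been determined before.

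Section~\ref{sec:prelim} fixes the network and the adversaries, and Section~\ref{sec:problem} defines the performance measures. Section~\ref{sec:main} contains the algorithms, theorems and proofs. Section~\ref{sec:conclusion} lists open questions.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, $\Pi_\cX$ is the projection onto $\cX$, and $\boldsymbol 1(\cdot)$ is an indicator. The notations $\mathcal O$, $\Omega$, $\Theta$ and $o$ refer to $T\to\infty$ with all other parameters fixed.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Graph Theory}
The agents are the vertices of an undirected graph $\cG=([N],\mathcal E)$. Agent $i$ has neighbour set $\cN_i$, and $\Delta$ is an upper bound on the degrees. The graph is \emph{$\Delta$-regular} if all degrees equal $\Delta$. It is \emph{$r$-connected} if it stays connected whenever fewer than $r$ vertices are deleted.

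\subsection{The Adversarial Model}
A fixed, unknown set $\cA\subsetneq[N]$ is adversarial. The other agents form the set $\cR$ of \emph{regular} agents, and $R=|\cR|$. Adversaries know the costs and the execution so far. They may collude and may send different messages to different neighbours. The set $\cA$ is \emph{$F$-local} if $|\cN_i\cap\cA|\le F$ for all $i\in\cR$. On a complete graph this means $|\cA|\le F$.

Our second algorithm uses the following classical result.

\begin{proposition}[Byzantine Broadcast~\cite{Dol82}]\label{prop:broadcast}
Let $\cG$ be $(2F+1)$-connected and known to the agents, with $N>3F$ and $|\cA|\le F$. There is a deterministic protocol in which a sender distributes a message, all regular agents output the same message, and this is the sender's message if the sender is regular. Its number of rounds $\tau$ depends only on $\cG$ and $F$.
\end{proposition}

\section{PROBLEM STATEMENT}\label{sec:problem}

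At step $t\in[T]$, each regular agent $i$ plays $x_i(t)\in\cX$ and then learns its cost $f_t^i$. One round of communication with the neighbours follows. The costs are arbitrary but fixed in advance. The agents know $T$, $F$, $\Delta$ and the parameters below.

\begin{definition}[Network Regret]
The network regret with uniform weights is
\[
\Reg_T=\max_{z\in\cX}\ \frac1R\sum_{t=1}^T\sum_{i\in\cR}\bigl(f_t^i(x_i(t))-f_t^i(z)\bigr).
\]
\end{definition}

This is the network regret of~\cite{SGK22} with $\alpha_i(t)=1/R$ for all $i$ and $t$. The regret of agent $j$ is obtained by replacing every $x_i(t)$ by $x_j(t)$. We measure agreement in two ways.

\begin{definition}[Disagreement]
Let $\mathcal E_\cR$ be the set of edges with two regular endpoints. The disagreement is
\[
\Dis_T=\frac1{RT}\sum_{t=1}^T\sum_{\{i,j\}\in\mathcal E_\cR}\norm{x_i(t)-x_j(t)}.
\]
\end{definition}

\begin{definition}[Dissent]
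An algorithm has \emph{dissent at most $k$} if, at every step of every execution, all but at most $k$ regular agents play one common point.
\end{definition}

\begin{assumption}\label{as:cost}
The set $\cX\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. Each $f_t^i$ is convex and has, at every $x\in\cX$, a subgradient $g$ with $\norm g\le L$ and
\begin{equation}\label{eq:convex}
f_t^i(x)-f_t^i(z)\le\ip{g}{x-z}-\frac\rho2\norm{x-z}^2\qquad\text{for all }z\in\cX.
\end{equation}
We call $\rho=0$ the convex case and $\rho>0$ the strongly convex case.
\end{assumption}

\begin{assumption}\label{as:local}
The graph is static and undirected, $1\le F\le\Delta$, and $\cA$ is $F$-local.
\end{assumption}

\begin{assumption}\label{as:broadcast}
We have $F\ge1$, and the hypotheses of Proposition~\ref{prop:broadcast} hold.
\end{assumption}

Assumption~\ref{as:broadcast} is used only from Section~\ref{sec:frontier} onwards. To treat both kinds of costs together, set
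\begin{equation}\label{eq:parameters}
\bigl(\ell,\ p,\ \Psi(n)\bigr)=
\begin{cases}
\bigl(D,\ \tfrac12,\ \tfrac32LD\sqrt n\bigr)&\text{if }\rho=0,\\[2pt]
\bigl(\tfrac L\rho,\ 1,\ \tfrac{L^2}{2\rho}(1+\ln n)\bigr)&\text{if }\rho>0,
\end{cases}
\qquad\eta(t)=\frac{\ell}{Lt^p}.
\end{equation}
Here $\Psi(n)$ is the standard regret bound for $n$ steps of projected gradient descent by a single agent with learning rate $\eta(t)$~\cite{Zin03,HAK07}. Adding \eqref{eq:convex} to itself with $x$ and $z$ exchanged gives $\rho D\le2L$. Hence $D\le2\ell$ in both cases.

\section{MAIN RESULTS}\label{sec:main}

\subsection{A local algorithm for every graph}

In Algorithm~\ref{alg:local}, agent $i$ keeps a penalty $b_i(t)>0$. Each neighbour pulls it with a force equal to the smaller of their two penalties. Pulls between regular agents are then equal and opposite, and they reduce the total squared distance to every comparator. The adversarial neighbours of $i$ exert a total force of at most $Fb_i(t)$, whatever they send. The agent adds the gain it observes to its penalty and subtracts the worst possible loss, both scaled by $\lambda$. Since the penalty stays positive, the accumulated losses never exceed the accumulated gains by more than a constant.

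\begin{algorithm}[ht]
\caption{Online Gradient Descent with Self-Financing Penalties}\label{alg:local}
\begin{algorithmic}
\STATE Set $\lambda=(12\Delta\ell\,T^{1-p/2})^{-1}$. Each $i\in\cR$ picks $x_i(1)\in\cX$ and sets $b_i(1)=\lambda L\ell$.
\FOR{$t=1$ to $T$}
\STATE Play $x_i(t)$ and obtain a subgradient $g_i(t)$ as in Assumption~\ref{as:cost}.
\STATE Send $(x_i(t),b_i(t))$ to each $j\in\cN_i$ and receive $(\hat x_{ij},\hat b_{ij})$ from it.
\STATE Replace any message that is missing or outside $\cX\times(0,\infty)$ by $(x_i(t),b_i(t))$.
\STATE $\beta_{ij}\gets\min\{b_i(t),\hat b_{ij}\}$ and $u_{ij}\gets(x_i(t)-\hat x_{ij})/\norm{x_i(t)-\hat x_{ij}}$, with $0/0=0$.
\STATE $\cU_i\gets\{j\in\cN_i:\ \hat b_{ij}>b_i(t),\text{ or }\hat b_{ij}=b_i(t)\text{ and }j>i\}$.
\STATE $s_i(t)\gets\sum_{j\in\cU_i}\norm{x_i(t)-\hat x_{ij}}$.
\STATE $v_i(t)\gets s_i(t)-FD-\eta(t)\Delta\bigl(L+\Delta b_i(t)/2\bigr)$.
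\STATE $x_i(t+1)\gets\Pi_\cX\Bigl(x_i(t)-\eta(t)\bigl(g_i(t)+\sum_{j\in\cN_i}\beta_{ij}u_{ij}\bigr)\Bigr)$.
\STATE $b_i(t+1)\gets b_i(t)\bigl(1+\lambda v_i(t)\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis rests on three lemmas, all under Assumptions~\ref{as:cost} and~\ref{as:local}.

\begin{lemma}\label{lem:positive}
For $i\in\cR$, all penalties $b_i(t)$ are positive and $|v_i(t)|\le6\Delta\ell$. In particular, $\lambda|v_i(t)|\le1/2$.
\end{lemma}
\begin{proof}
We show by induction that $0<\eta(t)\Delta b_i(t)\le6\ell$. At $t=1$ this quantity is at most $\ell/12$. Suppose that the claim holds at $t$. Since $0\le s_i(t)\le\Delta D$, $F\le\Delta$, $D\le2\ell$ and $\eta(t)L\le\ell$,
\[
-2\Delta\ell-\Delta\ell-3\Delta\ell\le v_i(t)\le2\Delta\ell .
\]
So $1+\lambda v_i(t)\in[1/2,3/2]$. If $v_i(t)\le0$, neither the penalty nor the learning rate increases. If $v_i(t)>0$, then $\eta(t)\Delta^2b_i(t)/2<s_i(t)\le2\Delta\ell$. Thus $\eta(t)\Delta b_i(t)<4\ell$, and the next value is below $6\ell$.
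\end{proof}

\begin{lemma}\label{lem:pull}
At every step, and for every $z\in\cX$,
\[
\sum_{i\in\cR}\sum_{j\in\cN_i}\beta_{ij}\ip{u_{ij}}{x_i-z}\ge\sum_{i\in\cR}b_i(s_i-FD),
\qquad
\sum_{\{i,j\}\in\mathcal E_\cR}\norm{x_i-x_j}\le\sum_{i\in\cR}s_i .
\]
\end{lemma}
\begin{proof}
Let $\{i,j\}\in\mathcal E_\cR$. Then $\beta_{ij}=\beta_{ji}$ and $u_{ij}=-u_{ji}$, so the two terms of this edge add up to $\beta_{ij}\norm{x_i-x_j}$. Exactly one of $j\in\cU_i$ and $i\in\cU_j$ holds, which proves the second inequality. If, say, $j\in\cU_i$, then $\beta_{ij}=b_i$, and the edge contributes exactly its share of $b_is_i$.

Now let $i\in\cR$ and $j\in\cN_i\cap\cA$. Since $\hat x_{ij}\in\cX$,
\[
\beta_{ij}\ip{u_{ij}}{x_i-z}=\beta_{ij}\norm{x_i-\hat x_{ij}}+\beta_{ij}\ip{u_{ij}}{\hat x_{ij}-z}
\ge\boldsymbol 1(j\in\cU_i)\,b_i\norm{x_i-\hat x_{ij}}-b_iD .
\]
Each regular agent has at most $F$ such neighbours. Summing gives the first inequality.
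\end{proof}

\begin{lemma}\label{lem:budget}
Let $\bar b(t)=\frac1R\sum_{i\in\cR}b_i(t)$. For all $n\in[T]$ and $z\in\cX$,
\begin{equation}\label{eq:budget}
\frac1R\sum_{t=1}^n\sum_{i\in\cR}\bigl(f_t^i(x_i(t))-f_t^i(z)\bigr)+\frac{\bar b(n+1)}\lambda\le\Psi(n)+L\ell .
\end{equation}
\end{lemma}
\begin{proof}
Put $Q_i(t)=\norm{x_i(t)-z}^2$. The projection is non-expansive, and the update direction has norm at most $L+\Delta b_i(t)$. Therefore, at step $t$,
\[
\ip{g_i}{x_i-z}+\sum_{j\in\cN_i}\beta_{ij}\ip{u_{ij}}{x_i-z}
\le\frac{Q_i(t)-Q_i(t+1)}{2\eta(t)}+\frac{\eta(t)L^2}2+\eta(t)\Delta b_i\Bigl(L+\frac{\Delta b_i}2\Bigr).
\]
Sum over $\cR$ and apply Lemma~\ref{lem:pull} and \eqref{eq:convex}. This gives
\[
\sum_{i\in\cR}\bigl(f_t^i(x_i(t))-f_t^i(z)+b_i(t)v_i(t)\bigr)
\le\sum_{i\in\cR}\Bigl(\frac{Q_i(t)-Q_i(t+1)}{2\eta(t)}-\frac\rho2Q_i(t)+\frac{\eta(t)L^2}2\Bigr).
\]
Now sum over $t\le n$. For each $i$, the terms containing $Q_i$ add up to at most $D^2/(2\eta(n))$ if $\rho=0$, and to at most $0$ if $\rho>0$. So the right side is at most $R\Psi(n)$. On the left, $b_i(t)v_i(t)=(b_i(t+1)-b_i(t))/\lambda$ telescopes, and $b_i(1)/\lambda=L\ell$.
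\end{proof}

\begin{theorem}[Sublinear Regret with Uniform Weights]\label{thm:local}
Under Assumptions~\ref{as:cost} and~\ref{as:local}, every execution of Algorithm~\ref{alg:local} satisfies
\begin{align*}
\Reg_T&\le\tfrac32LD\sqrt T+LD, & \Dis_T&\le FD+\frac{15\Delta D\ln(7T)}{T^{1/4}} &&\text{if }\rho=0,\\
\Reg_T&\le\frac{L^2}{2\rho}(3+\ln T), & \Dis_T&\le FD+\frac{15\Delta L\ln(7T)}{\rho\sqrt T} &&\text{if }\rho>0.
\end{align*}
\end{theorem}
\begin{proof}
The regret bounds follow from \eqref{eq:budget}, because the penalties are positive.

For the disagreement, we use \eqref{eq:budget} to bound the penalties. Its first term is at least $-LDn\ge-2L\ell n$, and $\Psi(n)\le\frac32L\ell n$. Hence
\begin{equation}\label{eq:growth}
\bar b(t)\le\tfrac72\lambda L\ell\,t\qquad(1\le t\le T+1).
\end{equation}
For $|y|\le1/2$ we have $y\le\ln(1+y)+y^2$. By Lemma~\ref{lem:positive},
\[
\sum_{t=1}^Tv_i(t)\le\frac1\lambda\ln\frac{b_i(T+1)}{\lambda L\ell}+36\lambda\Delta^2\ell^2T .
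\]
Write $H=\Delta\ell\,T^{1-p/2}$, so that $\lambda=1/(12H)$. Average over $\cR$, and use the concavity of the logarithm, \eqref{eq:growth} and $p\le1$. This yields
\[
\frac1R\sum_{i\in\cR}\sum_{t=1}^Tv_i(t)\le12H\ln(7T)+3H .
\]
The remaining terms in the definition of $v_i(t)$ satisfy
\[
\sum_{t=1}^T\eta(t)\Delta L\le2\Delta\ell\sqrt T\le2H,
\qquad
\sum_{t=1}^T\frac{\eta(t)\Delta^2\bar b(t)}2\le\frac74\lambda\Delta^2\ell^2T^{2-p}=\frac7{48}H .
\]
By the second inequality of Lemma~\ref{lem:pull},
\[
T\,\Dis_T\le\frac1R\sum_{i\in\cR}\sum_{t=1}^Ts_i(t)\le FDT+H\Bigl(12\ln(7T)+5+\frac7{48}\Bigr)\le FDT+15H\ln(7T).\qedhere
\]
\end{proof}

On a $\Delta$-regular graph, agents that ignore each other can have disagreement of order $\Delta D$. Under Algorithm~\ref{alg:local} with $F<\Delta$, the mean distance between regular neighbours is at most $2FD/(\Delta-F)+o(1)$. The guarantee is thus informative when adversaries are a small fraction of each neighbourhood.

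\subsection{The disagreement is necessary}

\begin{theorem}[Lower Bound on Disagreement]\label{thm:lower}
Let $\cX$ be as in Assumption~\ref{as:cost}. Consider any algorithm, possibly randomized and with unlimited communication, such that $\E\,\Reg_T\le rT$ for all $F$-local adversaries and all $L$-Lipschitz affine costs. There are time-invariant affine costs for which, with no adversary present, the following hold.
\begin{enumerate}
\item[(a)] If $\cG$ is complete and $N\ge2F$, then
\[
\E\,\Dis_T\ge\Bigl(1-\frac FN\Bigr)\Bigl(FD-\frac{2(N-F)r}L\Bigr).
\]
\item[(b)] If $\cG$ is $\Delta$-regular, then
\[
\E\,\Dis_T\ge FD\Bigl(1-\frac{2F}\Delta-4\sqrt{\frac{\ln\Delta}F}\Bigr)-\frac{2\Delta r}L .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Zero costs show that $r\ge0$. Choose $z_0,z_1\in\cX$ at distance $D$, and let $\psi(x)=\ip{x-z_0}{z_1-z_0}/D$. This function is $1$-Lipschitz and maps $\cX$ onto $[0,D]$.

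Let $A_0,A_1$ be disjoint $F$-local sets. Give the cost $L\psi$ to the agents of $A_0$, the cost $L(D-\psi)$ to those of $A_1$, and zero to all others. Let $e_i(t)\ge0$ be the cost paid by agent $i$ at step $t$, divided by $L$.

Compare the cases $\cA=\emptyset$, $\cA=A_0$ and $\cA=A_1$, where the adversaries run the algorithm on their assigned costs. The three executions have the same law. If $\cA=A_1$, the point $z_0$ has zero cost for every regular agent. If $\cA=A_0$, the same is true of $z_1$. The two regret guarantees therefore give
\[
\frac1T\sum_{t=1}^T\sum_{i\in A_0\cup A_1}\E\,e_i(t)\le\bigl(2N-|A_0|-|A_1|\bigr)\frac rL .
\]
Suppose that there are $P$ edge-disjoint paths from $A_0$ to $A_1$, and that each agent is an endpoint of at most $c$ of them. Along a path from $i\in A_0$ to $j\in A_1$, the distances between consecutive decisions add up to at least $D-e_i(t)-e_j(t)$. Hence, for $\cA=\emptyset$,
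\begin{equation}\label{eq:paths}
N\,\E\,\Dis_T\ge PD-c\bigl(2N-|A_0|-|A_1|\bigr)\frac rL .
\end{equation}

(a) Take $|A_0|=|A_1|=F$ and match the two sets. Use the $F^2$ edges between them. Through each of the other $N-2F$ agents, use the $F$ paths of length two that join matched pairs. Then $P=F(N-F)$ and $c=N-F$, and \eqref{eq:paths} is the claim.

(b) Put $\gamma=\sqrt{(\ln\Delta)/F}$. We may assume $\gamma<1/4$ and $F<\Delta/2$, since otherwise the claim is trivial. Then $\ln\Delta>1$ and $F>16$. Let $\nu=(1-2\gamma)F$. Independently place each agent in $A_0$ with probability $\nu/\Delta$, in $A_1$ with probability $\nu/\Delta$, and otherwise in neither.

Let $n_0(i)$ and $n_1(i)$ count the neighbours of $i$ in the two sets. Through each agent $i\notin A_0\cup A_1$, choose $\min\{n_0(i),n_1(i)\}$ edge-disjoint paths of length two from $A_0$ to $A_1$. Paths through different agents share no edge. Both counts have mean $\nu$, and $\E(n_0(i)-n_1(i))^2=2\nu$. So the expected number of paths is at least
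\[
N\Bigl(1-\frac{2\nu}\Delta\Bigr)\Bigl(\nu-\sqrt{\nu/2}\Bigr)\ge NF\Bigl(1-\frac{2F}\Delta-2\gamma\Bigr)-N\sqrt{F/2}.
\]
Whenever $n_s(i)>F$, remove all neighbours of $i$ from $A_s$, together with their paths. Both sets are now $F$-local. By the Chernoff bound, $n_s(i)>F$ has probability at most $\exp(-(F-\nu)^2/(2F))=\Delta^{-2}$. Each such event removes at most $\Delta^2$ paths, so the expected loss is at most $2N$.

Since $\sqrt{F/2}+2\le2\sqrt F\le2\gamma F$, some outcome has $P\ge NF(1-2F/\Delta-4\gamma)$. Apply \eqref{eq:paths} with $c=\Delta$.
\end{proof}

The instance in part (a) also shows why we use the network regret. If $N>2F$, an agent outside $A_0\cup A_1$ behaves identically in the two adversarial cases. Its two expected agent's regrets add up to $FLDT/(N-F)$, so one of them is linear.

\subsection{The exact trade-off on a complete graph}\label{sec:frontier}

We now work under Assumption~\ref{as:broadcast}. Let $\cF$ be the family of sets of at most $F$ agents, including the empty set. Algorithm~\ref{alg:experts} keeps an iterate $y_B$ for each hypothesis ``$\cA=B$'', and a probability distribution $w_t$ on $\cF$. All regular agents hold identical copies of these. Write $\E_t$ for expectation over $B\sim w_t$, and define
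\[
h_i=\E_t\,\boldsymbol 1(i\notin B),\qquad m_i=\E_t[\,y_B\mid i\notin B\,],\qquad m=\E_t\,y_B .
\]
We have $h_i>0$ because $w_t(\emptyset)>0$. The point $m_i$ averages only the hypotheses in which agent $i$ is regular. We use three rules of play.
\begin{itemize}
\item \emph{Rule I}, with a parameter $\theta\in[0,1]$: agent $i$ plays $\theta m_i+(1-\theta)m$.
\item \emph{Rule II}: a common $B\sim w_t$ is drawn. Agents outside $B$ play $y_B$, and each $i\in B$ plays $m_i$.
\item \emph{Rule III}: as in Rule II, except that a common, independent, uniformly drawn agent $J$ plays $m_J$.
\end{itemize}
Rules II and III use a \emph{common coin}: fresh randomness revealed to all agents, including the adversaries, at the start of each step.

\begin{algorithm}[ht]
\caption{Exponential Weights over Adversarial Sets}\label{alg:experts}
\begin{algorithmic}
\STATE Fix a rule of play and $0<\mu\le1/(NLD)$. Let $w_1$ be uniform on $\cF$, and pick $y_B(1)\in\cX$.
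\FOR{$t=1$ to $T$}
\STATE Play according to the rule.
\STATE Broadcast the costs $f_t^i$. Replace any report that violates Assumption~\ref{as:cost} by a fixed valid cost.
\STATE For $i\in[N]$, let $c_i(t)$ be the mean of the reported $f_t^i$ under the distribution of play prescribed for $i$.
\STATE For $B\in\cF$, set $r_t(B)=\sum_{i\notin B}\bigl(c_i(t)-f_t^i(y_B(t))\bigr)$ and $w_{t+1}(B)\propto w_t(B)e^{\mu r_t(B)}$.
\STATE For $B\in\cF$, update $y_B$ by projected gradient descent on $\frac1{N-|B|}\sum_{i\notin B}f_t^i$ with rate $\eta(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A broadcast takes $\tau$ rounds. We therefore run $\tau$ copies of the algorithm in rotation, each counting its own steps, so that a copy receives its reports before it plays again. As in~\cite[Algorithm 1]{SV15}, whole cost functions are broadcast. The algorithm serves to determine what is achievable, and we make no claim of efficiency for it.

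At a given step, put $\phi_i=\E_t[f_t^i(y_B)\mid i\notin B]$ and $V_i=\E_t[\norm{y_B-m_i}^2\mid i\notin B]$. Exchanging sums, and applying \eqref{eq:convex} at $m_i$, gives
\begin{equation}\label{eq:mean}
\E_t\,r_t(B)=\sum_{i=1}^Nh_i\bigl(c_i(t)-\phi_i\bigr),\qquad f_t^i(m_i)\le\phi_i-\frac\rho2V_i .
\end{equation}
Both relations hold whatever the adversaries report.

\begin{lemma}\label{lem:experts}
Under Assumptions~\ref{as:cost} and~\ref{as:broadcast}, each rule of play gives
\[
\E\,\Reg_T\le\tau\Psi(T)+\frac{\tau\ln|\cF|}{\mu R}+\frac1R\,\E\sum_{t=1}^T\bigl(\E_t\,r_t(B)+\mu\,\E_t\,r_t(B)^2\bigr).
\]
In particular, $\mu=1/(NLD\sqrt T)$ gives $\E\,\Reg_T\le\frac1R\E\sum_t\E_t\,r_t(B)+\mathcal O(\sqrt T)$.
\end{lemma}
\begin{proof}
Consider one copy, and let $\Phi_t=\sum_{B\in\cF}\exp(\mu\sum_{s\le t}r_s(B))$. We have $|r_t(B)|\le NLD$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence
\[
\ln(\Phi_t/\Phi_{t-1})\le\mu\,\E_t\,r_t(B)+\mu^2\,\E_t\,r_t(B)^2 .
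\]
Since $\Phi_0=|\cF|$ and $\cA\in\cF$,
\[
\sum_tr_t(\cA)\le\frac{\ln|\cF|}\mu+\sum_t\bigl(\E_t\,r_t(B)+\mu\,\E_t\,r_t(B)^2\bigr).
\]
For $i\in\cR$, the number $c_i(t)$ is the conditional expectation of the cost actually paid, given the past. The iterate $y_\cA$ uses only the true costs of the regular agents, so its regret for their average is at most $\Psi(T)$. Add these two comparisons and sum over the $\tau$ copies.
\end{proof}

Call a pair $(r,\delta)$ of non-negative numbers \emph{achievable} if there are algorithms, one for each horizon, with $\E\,\Reg_T\le rT+o(T)$ and $\E\,\Dis_T\le\delta+o(1)$, uniformly over costs and adversaries.

\begin{theorem}[Exact Trade-off]\label{thm:frontier}
Let $\cG$ be complete, $F\ge1$, $N>3F$ and $|\cA|\le F$. Let Assumption~\ref{as:cost} hold with $d=1$ and $\rho=0$. Then $(r,\delta)$ is achievable if and only if
\[
\frac r{r_0}+\frac\delta{\delta_0}\ge1,\qquad\text{where}\quad r_0=\frac{FLD}{2(N-F)},\quad\delta_0=FD\Bigl(1-\frac FN\Bigr).
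\]
Every achievable pair is achieved deterministically.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{thm:lower}(a). For sufficiency, take $\cX=[0,D]$ and use Rule I with $\mu=1/(NLD\sqrt T)$. We show that it achieves $((1-\theta)r_0,\theta\delta_0)$.

Since $h_i(m_i-m)=-\E_t[\boldsymbol 1(i\in B)(y_B-m)]$ and $|B|\le F$, relation \eqref{eq:mean} gives
\[
\E_t\,r_t(B)\le(1-\theta)L\sum_{i=1}^Nh_i|m_i-m|\le(1-\theta)LF\,\E_t|y_B-m|\le(1-\theta)\frac{FLD}2 .
\]
The last step holds because a random variable in $[0,D]$ has variance at most $D^2/4$. Lemma~\ref{lem:experts} and $R\ge N-F$ give the regret bound.

For the disagreement we use auxiliary random variables. Draw $B\sim w_t$, and then $\zeta\in\{0,D\}$ with conditional mean $y_B$. Independently draw $\zeta_i\in\{0,D\}$ with mean $m_i$. Let $\xi_i=\zeta$ for $i\notin B$ and $\xi_i=\zeta_i$ for $i\in B$. Then $\xi_i$ has mean $m_i$. At most $F$ of the $\xi_i$ differ from $\zeta$. Since $R\ge2F$, at most $F(R-F)$ pairs of regular agents have different values. By Jensen's inequality,
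\[
\frac1R\sum_{\{i,j\}\subset\cR}|m_i-m_j|\le\frac{F(R-F)D}R\le\delta_0 .
\]
Finally, $|x_i(t)-x_j(t)|=\theta|m_i-m_j|$.
\end{proof}

\subsection{Exact agreement with few exceptions}

The disagreement above may be spread over the whole network. A common coin lets us confine it to a few agents at each step. These agents may change from step to step.

\begin{theorem}[Three Regimes of Dissent]\label{thm:dissent}
Let Assumptions~\ref{as:cost} and~\ref{as:broadcast} hold, and let a common coin be available.
\begin{enumerate}
\item[(a)] There is an algorithm with dissent at most $F$ and $\E\,\Reg_T=\mathcal O(\sqrt T)$.
\item[(b)] If $\rho>0$, there is an algorithm with dissent at most $F+1$ and
\[
\E\,\Reg_T\le\frac{\tau L^2}{2\rho}\Bigl(1+\ln T+\frac{4N^2\ln|\cF|}R\Bigr).
\]
\item[(c)] Let $d=1$ and $0<\rho\le L/D$. The least worst-case expected regret of an algorithm with dissent at most $k$ is
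\[
\Theta(T)\ \text{ if }k<F,\qquad\Theta(\sqrt T)\ \text{ if }k=F,\qquad\Theta(\ln T)\ \text{ if }k>F .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Rules II and III have dissent at most $F$ and $F+1$ respectively. Under either rule,
\[
c_i(t)=\pi_i\phi_i+(1-\pi_i)f_t^i(m_i),
\]
where $\pi_i=h_i$ for Rule II and $\pi_i=h_i(1-1/N)$ for Rule III. By \eqref{eq:mean}, $f_t^i(m_i)\le c_i(t)\le\phi_i$.

(a) Under Rule II, \eqref{eq:mean} gives $\E_t\,r_t(B)\le0$. Apply Lemma~\ref{lem:experts}.

(b) Under Rule III we have $1-\pi_i\ge1/N$, so \eqref{eq:mean} gives
\[
\E_t\,r_t(B)\le-\frac\rho{2N}\sum_{i=1}^Nh_iV_i .
\]
The number $c_i(t)$ is at least as close to the conditional mean $\phi_i$ as $f_t^i(m_i)$ is. Therefore
\[
\E_t\bigl[(c_i(t)-f_t^i(y_B))^2\mid i\notin B\bigr]\le\E_t\bigl[(f_t^i(m_i)-f_t^i(y_B))^2\mid i\notin B\bigr]\le L^2V_i .
\]
By the Cauchy--Schwarz inequality, $\E_t\,r_t(B)^2\le NL^2\sum_ih_iV_i$. Take $\mu=\rho/(2N^2L^2)$, which is allowed because $\rho D\le2L$. Every term of the sum in Lemma~\ref{lem:experts} is then non-positive.

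(c) The upper bounds follow from (a), from (b), and from letting all agents play one fixed point. For the lower bounds, take $\cX=[-D/2,D/2]$ and $q(x)=\rho x^2/2$, so that $|q'|\le L/2$ on $\cX$. As before, adversaries run the algorithm on their assigned costs. The execution then has the law of the one without adversaries, so the bound on dissent applies to all $N$ agents.

\smallskip
\emph{The case $k<F$.} Let
\[
a=\min\Bigl\{\frac D{2F},\ \frac L{2\rho NF^2(F+1)}\Bigr\},\qquad z_j=(j-1)a\quad(j\in[F+1]).
\]
Give agent $j\in[F+1]$ the cost $q(x)+\frac L2|x-z_j|$, and give all other agents the cost $q$. At every step, two of the first $F+1$ agents play the same point, so $\sum_{j\le F+1}|x_j(t)-z_j|\ge a$. Hence some $j$ satisfies $\sum_t\E|x_j(t)-z_j|\ge aT/(F+1)$.

Let $\cA=[F+1]\setminus\{j\}$ and compare with $z_j$. All costs are non-negative, so
\[
R\,\E\,\Reg_T\ge T\Bigl(\frac{La}{2(F+1)}-\frac{N\rho F^2a^2}2\Bigr)\ge\frac{LaT}{4(F+1)} .
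\]

\smallskip
\emph{The case $k=F$.} Let $a=\min\{D/2,\,L/(16\rho N)\}$. Choose disjoint sets $A_+,A_-$ of $F$ agents each, and let $\cM$ consist of the other $M=N-2F\ge1$ agents. For signs $\varepsilon_1,\dots,\varepsilon_T$, assign the costs
\[
f_t^i(x)=q(x)+\frac L2|x\mp a|\quad(i\in A_\pm),\qquad f_t^i(x)=q(x)+\frac L2\varepsilon_tx\quad(i\in\cM).
\]
Put $e_\pm(t)=\sum_{i\in A_\pm}|x_i(t)\mp a|$ and $e(t)=e_+(t)+e_-(t)$. By convexity,
\begin{equation}\label{eq:tangent}
q(x)-q(a)\ge-\rho a\,|x\mp a|\qquad\text{for both signs.}
\end{equation}
We claim that
\begin{equation}\label{eq:middle}
\sum_{i\in\cM}\bigl(q(x_i(t))-q(a)\bigr)\ge-N\rho a\,e(t)\ge-\frac L{16}e(t).
\end{equation}
If $e(t)\ge a$, this follows from $q\ge0$. If $e(t)<a$, all of $A_+$ play positive numbers and all of $A_-$ play negative numbers. One of these sets then consists entirely of dissenters, which exhausts the allowance of $F$. So all of $\cM$ play the same point as the other set, and \eqref{eq:tangent} gives \eqref{eq:middle}.

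Let $W_\pm$ be the value of $(N-F)\Reg_T$ when $\cA=A_\mp$. Define
\[
S=\sum_t\varepsilon_t,\qquad Z=\frac L2\sum_t\sum_{i\in\cM}\varepsilon_tx_i(t),\qquad E_\pm=\sum_te_\pm(t).
\]
Compare with $\pm a$, and use \eqref{eq:tangent}, \eqref{eq:middle} and $\rho a\le L/4$. This gives
\[
W_\pm\ge Z-\frac L{16}(E_++E_-)+\frac L4E_\pm\mp\frac{LMa}2S .
\]
Give weight $3/4$ to an inequality whose last term is non-negative, and weight $1/4$ to the other. These weights depend only on the signs. In the weighted sum, $E_+$ and $E_-$ have non-negative coefficients. Hence, for each fixed sequence of signs,
\[
\max\{\E\,W_+,\E\,W_-\}\ge\E Z+\frac{LMa}4|S| .
\]
Now average over independent uniform signs. The decisions at step $t$ are independent of $\varepsilon_t$, so $Z$ has mean zero. By Khintchine's inequality, $|S|$ has mean at least $\sqrt{T/2}$. Some fixed costs and adversarial set therefore give $\E\,\Reg_T\ge LMa\sqrt{T/2}/(4N)$.

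\smallskip
\emph{The case $k>F$.} Let $\cA=\emptyset$, and give all agents the same costs $\frac\rho2(x-z_t)^2$ with $z_t\in\cX$. By Jensen's inequality, $\E\,\Reg_T$ is at least the regret of the deterministic learner that plays the expected average decision. For squared losses with outcomes in a fixed interval, every such learner has worst-case regret $\Omega(\ln T)$~\cite{TW00}.
\end{proof}

Part (a) cannot be achieved deterministically for convex costs, even with far more dissent.

\begin{proposition}\label{prop:deterministic}
Let $d=1$, and suppose that any single agent may be adversarial. Every deterministic algorithm with dissent at most $N-2$ has $\Reg_T\ge LDT/(2N^3)$ for some $L$-Lipschitz linear costs and some adversary.
\end{proposition}
\begin{proof}
Take $\cX=[-D/2,D/2]$, and construct the costs by simulating the algorithm without adversaries. At each step, two agents $i<j$ play the same point. Give them the costs $Lx$ and $-Lx$ respectively, and give zero to the others.

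Let $G_i$ be the sum of the slopes given to agent $i$, and let $C_i$ be its total cost. Then $\sum_iG_i=\sum_iC_i=0$. Also $-\sum_iiG_i\ge LT$, so $\sum_i|G_i|\ge LT/N$. If $\cA=\{i\}$ and this agent follows the algorithm, then $(N-1)\Reg_T=-C_i+D|G_i|/2$. The sum of these $N$ quantities is at least $LDT/(2N)$, so one of them is at least $LDT/(2N^2)$.
\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

On a compact domain, Byzantine agents need not change the weights in the network regret. A local algorithm keeps the single-agent regret rate with uniform weights on every undirected graph, at a time-averaged disagreement of $FD+o(1)$. For convex costs this level is asymptotically necessary on complete and regular graphs in the ranges of Theorem~\ref{thm:lower}. With broadcast, we obtained the exact scalar trade-off on complete graphs. With a common coin as well, we found the thresholds $F$ and $F+1$ on the number of dissenters.

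Several questions remain. We do not know the least disagreement on general irregular graphs, nor whether a local algorithm can bound it at every step rather than on average. Algorithm~\ref{alg:experts} stores one iterate for every possible adversarial set, and an efficient replacement would be useful. Finally, our bounds use the diameter of the domain, so the unconstrained problem needs a different measure of agreement.

\end{document}
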